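# On the internal signature and reciprocal network realizations of strictly passive nonlinear one-ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear passive one-port, the least number of inductors in a reciprocal realization is known. It is the number of negative eigenvalues of a Bezoutian matrix plus the number of uncontrollable modes, which we denote by $\kappa$. We consider smooth nonlinear one-ports that are affine in the input, have a constant positive feedthrough, and are strictly passive with a proper storage function. We prove that every such system is realized exactly, on an invariant manifold containing the rest state, by capacitors, inductors and a passive reciprocal nonlinear resistive multi-port. If the order is at least two and the linearization at rest is observable, then $\max(\kappa+1,2)$ inductors suffice, where $\kappa$ is computed from that linearization. At least $\kappa$ are necessary. Among realizations whose additional states are ultimately bounded, both bounds are best possible for every $\kappa$.

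## 1. Introduction

Every positive-real function is the impedance of a network of resistors, inductors, capacitors and transformers [1]. Such a network is reciprocal, and its numbers of capacitors and inductors are governed by the internal signature of its state equations [2]. Hughes extended this theory to uncontrollable behaviors [3] and found the least possible numbers of capacitors and inductors [4]. The least number of inductors is $\kappa=\nu+\zeta$, where $\nu$ counts the negative eigenvalues of a Bezoutian matrix and $\zeta$ counts the uncontrollable modes.

The equations of a nonlinear reciprocal network form a gradient system for an indefinite metric, whose index is the number of inductors [5, 6]. Much less is known about the converse. Gradient control systems are characterized in [7], relative to a given affine connection on a given state space. Systems that are assumed to be both gradient and passive are studied in [8]. The structure results for general passive systems in [9, 10] allow a non-reciprocal interconnection. To our knowledge, it has not been determined whether a passive nonlinear one-port has a realization that is both passive and reciprocal, nor how many inductors this requires.

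We answer these questions for strictly passive one-ports that are affine in the input and have a constant positive feedthrough. Theorem 5 shows that a passive reciprocal realization always exists. It is exact for inputs of any size, and its resistive part is a general reciprocal multi-port. Theorem 6 shows that, for order at least two and an observable linearization at rest, the least number of inductors lies between $\kappa$ and $\max(\kappa+1,2)$. The bound of [4], evaluated at a single point, therefore determines the nonlinear count to within one whenever $\kappa\ge1$. Theorem 7 shows that neither bound can be improved for realizations whose additional states are ultimately bounded.

The construction has three stages. Section 4 obtains a gradient structure near the rest state, using a deformation of the doubling of uncontrollable modes in [3, 4]. Section 5 makes this structure global by adding an oscillator that cannot be seen from the port. This accounts for the extra inductor. Section 6 constructs the capacitors and a globally passive resistive multi-port.

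Several ideas are borrowed. Tao [11] used Nash's theorem to embed a flow in a potential system, and also considered the product of a flow with a circle rotation. Brooks and Maas [12] solved for a metric near a zero of a vector field, and the three-term formula in Lemma 11 is a version of theirs. The compatible storage matrix in note A2 goes back to Willems [2].

## 2. Notation and preliminaries

All manifolds, maps and tensors are $C^\infty$, and inputs are piecewise continuous. A *cutoff* is a smooth function with values in $[0,1]$. The derivative along a vector field $f$ is denoted $L_f$. For a map $Y$ into $\mathbb R^q$, we write $|dY|^2$ for the symmetric tensor $\sum_j dY_j^2$. The numbers of positive and negative eigenvalues of a symmetric matrix $S$ are $\pi(S)$ and $\nu(S)$, and $S>0$ means that $S$ is positive definite. The letters $c,c'$ denote positive constants.

We consider one-ports with current $u\in\mathbb R$ and voltage $y\in\mathbb R$, described by
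$$\dot x=f(x)+b(x)u,\qquad y=h(x)+Du,\tag{1}$$
where $f(0)=0$, $h(0)=0$ and $D>0$. The given system has $x\in\mathbb R^n$ with $n\ge2$. (For Theorem 5, a first-order system may be padded with the equation $\dot x_2=-x_2$.) Auxiliary systems of the same form will be defined on manifolds, with a rest state $o$ in place of $0$.

The linearization of (1) at rest is denoted $(A,B,C,D)$. Eliminating its state gives a behavior $Q(\frac d{dt})y=P(\frac d{dt})u$, where the polynomials $P$ and $Q$ need not be coprime. If $(C,A)$ is observable, then $Q(s)=\det(sI-A)$. As in [4], $\mathrm{Bez}(Q,P)$ is the coefficient matrix of $(Q(z)P(w)-P(z)Q(w))/(z-w)$, and $\zeta(Q,P)=\deg\gcd(P,Q)$ is the number of uncontrollable modes. We put
$$\kappa:=\nu(\mathrm{Bez}(Q,P))+\zeta(Q,P).$$

The *dissipation* associated with a function $E$ of the state is
$$d_E(x,u):=uh(x)+Du^2-L_fE(x)-uL_bE(x).$$
A matrix $K>0$ is called *strict* for $(A,B,C,D)$ if the quadratic form
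$$u(Cx+Du)-x^TK(Ax+Bu)\tag{2}$$
is positive definite. A function $E$ is *strict at rest* if $E$ and $dE$ vanish at the rest state and the Hessian of $E$ there is strict. The facts we need about these notions are in Appendix A.

## 3. Nonlinear reciprocity and minimality

In this section we define the systems and networks under consideration and state the main results, Theorems 5–7.

**Definition 1 (Strictly passive system).** The system (1) is *strictly passive* if there is a proper function $E$ that is strict at rest, with $E(x)>0$ for $x\ne0$ and $d_E(x,u)>0$ for $(x,u)\neq(0,0)$. We call $E$ a *strict storage function*.

**Definition 2 (Passive reciprocal network).** A *reciprocal network* with $p$ capacitors and $q$ inductors is a system with state $z=(v,i)\in\mathbb R^p\times\mathbb R^q$ of the form
$$G(z)\dot z=-\partial_z\Psi(z,u),\qquad y=-\partial_u\Psi(z,u),\tag{3}$$
$$G(z)=\mathrm{diag}\big(\mathsf C_1(v_1),\dots,\mathsf C_p(v_p),-\mathsf L_1(i_1),\dots,-\mathsf L_q(i_q)\big).$$
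Here the incremental capacitances $\mathsf C_k$ and inductances $\mathsf L_k$ are positive functions on $\mathbb R$, and $\Psi$ is a function on $\mathbb R^{p+q+1}$ with $d\Psi(0,0)=0$. The network is *passive* if
$$v^T\partial_v\Psi-i^T\partial_i\Psi-u\,\partial_u\Psi\ge0\quad\text{for all }(v,i,u).\tag{4}$$

These are the Brayton–Moser equations [5]. The mixed potential $\Psi$ describes a reciprocal resistive multi-port, to which the capacitors, inductors and source are connected. The left side of (4) is the power absorbed by that multi-port. It equals $uy$ minus the rate of change of the stored energy
$$\sum_k\int_0^{v_k}s\,\mathsf C_k(s)\,ds+\sum_k\int_0^{i_k}s\,\mathsf L_k(s)\,ds.$$
If $\Psi$ is quadratic and satisfies (4), then the multi-port can be built from resistors and transformers.

**Definition 3 (Realization).** The network (3) *realizes* (1) if there are a closed submanifold $N\subset\mathbb R^{p+q}$ containing $0$ and a surjective submersion $\Pi:N\to\mathbb R^n$ with $\Pi(0)=0$, such that the following hold.

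1. Let $(u,x,y)$ be a trajectory of (1) on an interval $[0,T)$, and let $z(0)\in\Pi^{-1}(x(0))$. Then the response $z$ of (3) to $u$ exists on $[0,T)$, remains in $N$, satisfies $\Pi(z)=x$, and has output $y$.
2. For each $R>0$ there is a compact set $N_R\subset N$ such that, whenever $T=\infty$ and $|u|,|x|\le R$, this response eventually remains in $N_R$.

In particular, the network started from rest reproduces the response of (1) from rest to every input. Condition 2 says that the additional states are ultimately bounded.

We use the following results from [4, Section 4 and Theorem 8].

**Lemma 4.** *Let a linear one-port $(A,B,C,D)$ of order $m$ have external behavior $Q(\frac d{dt})y=P(\frac d{dt})u$.*

1. *$\nu(\mathrm{Bez}(Q,P))$ is the number of negative eigenvalues of the Hankel matrix $[CA^{j+k}B]_{j,k=0}^{m-1}$, and it depends only on the transfer function.*
2. *If a signature matrix $\Sigma$ satisfies $A\Sigma=\Sigma A^T$ and $B=\Sigma C^T$, then $\nu(\Sigma)\ge\nu(\mathrm{Bez}(Q,P))+\zeta(Q,P)$.*

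Our main results are the next three theorems, which are proved in Section 7.

**Theorem 5.** *Let (1) be strictly passive. Then (1) is realized by a passive reciprocal network with at most $2n+1$ inductors. All of the inductors and all but one of the capacitors can be taken to be linear, and the number of capacitors is bounded in terms of $n$ alone.*

**Theorem 6.** *Let (1) be strictly passive. Every reciprocal network that realizes (1) has at least $\kappa$ inductors. If $(C,A)$ is observable, then the network in Theorem 5 can be chosen with $\max(\kappa+1,2)$ inductors.*

**Theorem 7.** *For each integer $k\ge0$ there are two strictly passive systems of the form (1), each with $(C,A)$ observable and $\kappa=k$, with the following properties. The first is realized by a passive reciprocal network with $k$ inductors. The second is not realized by any reciprocal network with fewer than $\max(k+1,2)$ inductors.*

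**Remark 8.** The linearizations at other operating points do not enter the upper bound. Consider $\dot x_j=j(u-x_j)$ for $j=1,\dots,n$, with $y=Du+\sum_j\sin x_j$ and $D$ large. The linearization at the equilibrium for $u=\pi$ has $n$ negative residues, so it needs $n$ inductors by Lemma 4. But $\kappa=0$, so two inductors realize the whole nonlinear system. The network has no equilibrium in $N$ above that operating point.

**Remark 9.** The dual results hold for capacitors, with $\pi(\mathrm{Bez}(Q,P))+\zeta(Q,P)$ in place of $\kappa$. For the upper bound, apply Theorem 6 to (1) with $y$ as input. The resulting potential is quadratic in $y$, and replacing it by the critical value of $-(\Psi+uy)$ with respect to $y$ replaces $G$ by $-G$. We do not claim that both counts can be made small in the same network. Nor do we decompose the resistive multi-port into two-terminal elements, or prescribe the behavior of the network off $N$.

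## 4. Reciprocity near the rest state

Suppose that a system of the form (1) is the restriction of (3) to an invariant manifold, and that $\Psi=V-uh-\frac12Du^2$ there. Then the restriction $g$ of $G$ satisfies
$$g(b,\cdot)=dh,\qquad g(f,\cdot)=-dV.\tag{5}$$
In this section we solve (5) near the rest state, after adding unobservable states. The symmetric tensor $g$ is allowed to be degenerate.

Let (1) be strictly passive. Put $r:=\max(\kappa,1)$ if $(C,A)$ is observable, and $r:=2n$ otherwise. Since $A$ is Hurwitz, each small constant input $u=t$ has a unique equilibrium $x_e(t)$ near $0$. Let $(A_t,B_t,C_t,D)$ be the linearization there, so that $x_e'(t)=-A_t^{-1}B_t$.

**Lemma 10.** *There are matrices $\tilde A_t,\tilde B_t$, symmetric matrices $S_t$ and surjective matrices $\Pi_t$, all smooth in $t$ near $0$, and a matrix $Y_0$ with $r$ rows, such that the following hold with $\tilde C_t:=C_t\Pi_t$.*

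1. *$\Pi_t\tilde A_t=A_t\Pi_t$, $\ \Pi_t\tilde B_t=B_t$, $\ S_t\tilde A_t=\tilde A_t^TS_t$ and $S_t\tilde B_t=\tilde C_t^T$.*
2. *$\tilde B_0$ and $\tilde A_0\tilde B_0$ are linearly independent.*
3. *$S_0+Y_0^TY_0>0$, the matrix $S_0+2Y_0^TY_0$ is strict for $(\tilde A_0,\tilde B_0,\tilde C_0,D)$, and the first entry of $Y_0\tilde B_0$ is positive.*

**Proof.** Let $Q_t(s)=\det(sI-A_t)$. We first obtain everything except the last assertion of 3.

**Case (a): $(C,A)$ observable.** Let $P_t/Q_t$ be the transfer function, and let $\mathrm{res}$ denote the coefficient of $s^{-1}$ in the expansion at infinity. The map $x\mapsto Q_t(s)C_t(sI-A_t)^{-1}x$ identifies $\mathbb R^n$ with $\mathbb R[s]/(Q_t)$. Under this identification $A_t$ is multiplication by $s$, $B_t$ is the class of $P_t$, and $C_ta=\mathrm{res}(a/Q_t)$.

Let $F_0$ be the monic greatest common divisor of $P_0$ and $Q_0$, of degree $\zeta$. For all but finitely many real $\lambda$, the polynomial $R_0=(P_0+\lambda Q_0)/F_0$ has degree $n-\zeta$ and is coprime to $Q_0$. Fix such a $\lambda$. Since $F_0$ and $R_0$ are coprime, the implicit function theorem extends this to a smooth factorization $P_t+\lambda Q_t=F_tR_t$, with $F_t$ monic of degree $\zeta$.

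On $\mathbb R[s]/(Q_tF_t)$, let $\tilde A_t$ be multiplication by $s$, and put
$$\tilde B_t=F_t,\qquad \Pi_ta=aR_t \bmod Q_t,\qquad S_t(a,a')=\mathrm{res}\frac{aa'R_t}{Q_tF_t}.$$
Property 1 follows by substitution, and property 2 holds because $n\geq2$. As $R_t$ is coprime to $Q_tF_t$, the map $\Pi_t$ is surjective and $S_t$ is nonsingular.

At $t=0$, the controllable subspace consists of the multiples of $F_0$. Its $S_0$-orthogonal complement consists of the multiples of $Q_0$. This complement has dimension $\zeta$ and lies inside the controllable subspace. So $\nu(S_0)$ exceeds by $\zeta$ the negative index of $S_0$ on the controllable subspace. There $S_0$ has Gram matrix $[CA^{j+k}B]$, so $\nu(S_0)=\kappa$ by Lemma 4.

The matrix $\tilde A_0$ is Hurwitz and the transfer function is unchanged. Notes A1 and A2 therefore provide $Y_0$ with $\kappa$ rows. If $\kappa=0$, we take $Y_0$ to be a zero row.

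**Case (b): $(C,A)$ not observable.** On $\mathbb R[s]/(Q_t)\oplus\mathbb R^n$, put
$$\tilde A_t(a,x)=(sa,A_tx),\qquad \tilde B_t=(1,0),\qquad \Pi_t(a,x)=a(A_t)B_t+x,$$
$$S_t\big((a,x),(a',x')\big)=C_t(aa')(A_t)B_t+C_ta(A_t)x'+C_ta'(A_t)x.$$
Properties 1 and 2 again hold. Now let
$$\hat A=\begin{bmatrix}\tilde A_0&0\\0&\tilde A_0^T\end{bmatrix},\quad \hat B=\begin{bmatrix}\tilde B_0\\0\end{bmatrix},\quad \hat S=\begin{bmatrix}S_0&I\\I&0\end{bmatrix},\quad \hat C=\hat B^T\hat S.$$
Then $\hat A$ is Hurwitz, the transfer function is unchanged, $\hat S\hat A$ is symmetric, and $\hat S$ is nonsingular with $\nu(\hat S)=2n$. Notes A1 and A2 give a matrix with $2n$ rows, and we let $Y_0$ be its restriction to the first block.

In both cases, the two inequalities in 3 are open conditions on $Y_0$. We may therefore perturb $Y_0$ so that the first entry of $Y_0\tilde B_0$ is nonzero, and change the sign of the first row if necessary. ∎

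**Lemma 11.** *Consider a system of the form (1) for which $A$ is nonsingular and $B,AB$ are independent. Let $S_t$ be a smooth family of symmetric matrices with $S_tA_t=A_t^TS_t$ and $S_tB_t=C_t^T$. Then (5) has a solution near $0$ with $g(0)=S_0$ and $V(0)=0$.*

**Proof.** Let $Z$ be the curve of equilibria $x_e(t)$, and let $\tau$ be a function with $\tau(x_e(t))=t$. Along $Z$, put $p(t)=t\,dh$ and $H(t)=t\,\mathrm{Hess}\,h-S_tA_t$. Since $-S_tA_tx_e'=C_t^T$, we have $p'=Hx_e'$. It follows that
$$V_1(x):=\int_0^{\tau}p\,x_e'\,dt+p(\tau)(x-x_e(\tau))+\tfrac12(x-x_e(\tau))^TH(\tau)(x-x_e(\tau)),$$
with $\tau=\tau(x)$, has differential $p(t)$ and Hessian $H(t)$ at $x_e(t)$.

For each fixed $t$,
$$L_bV_1+L_fh=(dV_1-t\,dh)(b)+dh(f+tb).$$
This vanishes at $x_e(t)$, and so does its differential, which is $-B_t^TS_tA_t+C_tA_t$. Since $b(0)$ is not tangent to $Z$, there are coordinates $(s,\xi_1,\dots,\xi_m)$ in which $b=\partial_s$ and $Z\subset\{s=0\}$. Let
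$$V:=V_1-\int_0^s(L_bV_1+L_fh)\,ds.$$
Then $L_bV=-L_fh$, and $V-V_1$ vanishes to third order on $Z$.

Choose a symmetric tensor $g_1$ equal to $S_t$ at $x_e(t)$. The form $\alpha=dh-g_1(b,\cdot)$ vanishes on $Z$. Hence
$$g_2:=g_1+\alpha\otimes ds+ds\otimes\alpha-\alpha(b)\,ds^2$$
agrees with $g_1$ on $Z$, and it satisfies $g_2(b,\cdot)=dh$. The remaining error is
$$\omega:=-dV-g_2(f,\cdot)=-(dV-t\,dh)-g_2(f+tb,\cdot).$$
This form and its first derivatives vanish at each $x_e(t)$. Also $\omega(b)=0$, so $\omega=\sum_j\omega_j\,d\xi_j$.

The functions $f_k:=L_f\xi_k$ vanish on $Z$, and their differentials are independent because $A$ is nonsingular. They are thus defining functions for $Z$. Taylor's theorem gives $\omega_j=\sum_{k,l}\omega_{jkl}f_kf_l$ with smooth coefficients $\omega_{jkl}=\omega_{jlk}$. The tensor
$$\sum_{j,k,l}(\omega_{jkl}+\omega_{kjl}-\omega_{ljk})\,f_l\;d\xi_j\otimes d\xi_k$$
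is symmetric, vanishes on $Z$, annihilates $b$, and contracts with $f$ to give $\omega$. Adding it to $g_2$ gives $g$. ∎

By an *extension* of (1) we mean a system obtained by adding state equations that are affine in $u$, leaving the original equations and the output unchanged. We require the added states to exist for as long as $x$ does, and to be ultimately bounded as in condition 2 of Definition 3.

**Lemma 12.** *The system (1) has an extension on a Euclidean space $X$, whose data we again denote by $f,b,h$, with the following properties.*

1. *The field $b$ has no zeros. For every function $\varphi$ on $X$, each solution of $L_b\psi=\varphi$ near $0$ agrees near $0$ with a solution on $X$.*
2. *There is a function $V$ on $X$ with $V(0)=0$ and $L_bV=-L_fh$, and a symmetric tensor $g$ such that (5) holds near $0$.*
3. *There are a matrix $Y_0$ with $r$ rows and a strict storage function $E$ such that $g(0)+Y_0^TY_0>0$, $\ \mathrm{Hess}\,E(0)=g(0)+2Y_0^TY_0$, and the first entry of $Y_0b(0)$ is positive.*

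**Proof.** In Lemma 10, choose bases smoothly in $t$ so that $\Pi_t=[I\ \ 0]$, and write the state as $\xi=(x,\eta)$. The lower right block $A_{22}$ of $\tilde A_0$ is Hurwitz, so we may also assume that $A_{22}+A_{22}^T<0$.

Let $\xi_e(t)=-\int_0^t\tilde A_s^{-1}\tilde B_s\,ds$. This is a regular curve lying above $x_e(t)$, so there is a function $\tau$ with $\tau(\xi_e(t))=t$. Near $0$, define
$$\dot\eta=[0\ \ I]\big(\tilde A_\tau(\xi-\xi_e(\tau))+\tilde B_\tau(u-\tau)\big),\qquad\tau=\tau(\xi).$$
Then $\xi_e(t)$ is an equilibrium for $u=t$. Its linearization is $(\tilde A_t,\tilde B_t,\tilde C_t,D)$, because the coefficient of $d\tau$ is a block of $-(\tilde A_t\xi_e'+\tilde B_t)=0$.

The right side has the form $A_{22}\eta+a_1(\xi)+a_2(\xi)u$, with $a_1=O(|x|+|\eta|^2)$. Multiply $a_1$ and $a_2$ by a cutoff $\chi$ that equals $1$ near $0$ and has small support. The equation is now global, and
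$$\tfrac d{dt}|\eta|^2\le-c|\eta|^2+c'\chi\,(|x|^2+u^2).$$
So we have an extension. By note A3, adding a small multiple of $|\eta|^2$ to the original storage function gives a strict storage function $E_1$.

The input field $b$ of this extension is nonzero at $0$. Choose a compactly supported function $\ell(\xi)$ with $\ell(0)=0$ and $L_b\ell(0)>0$. Choose $\mu(\xi)>0$ equal to $L_b\ell$ near $0$ and at least $|b|$ outside a compact set. Then $\beta:=\mu-L_b\ell$ vanishes near $0$. Add the scalar equation
$$\dot w=-k(\xi)w+\beta(\xi)u,$$
where $k\ge1$ equals $1$ near $0$ and is large enough that $\beta^2u^2/k\le d_{E_1}$ everywhere. This is again an extension. The function $E_1+\frac12w^2$ has dissipation at least $\frac12(d_{E_1}+kw^2)$, so it is a strict storage function.

For the new input field, $b/\mu$ is bounded, hence complete, and $L_{b/\mu}(w+\ell)=1$. Its flow identifies $X$ with $\{w+\ell=0\}\times\mathbb R$. Property 1 follows by integrating along the second factor.

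Near $0$, the last equation is $\dot w=-w$. Lemma 11 therefore applies with $\mathrm{diag}(S_t,1)$, and property 1 makes $V$ global. This proves 2. Finally, append a zero column to $Y_0$. Then $g(0)+2Y_0^TY_0$ is strict, and note A4 provides $E$. ∎

## 5. An auxiliary oscillator

The next definition lists the data from which a network will be built. The map $Y$ will give the inductor currents, and $\gamma$ and $W$ will describe the capacitors.

**Definition 13.** Consider a system of the form (1) on a manifold $M$ with rest state $o$. A *structure of index $q$* consists of a symmetric tensor $g$, functions $V$ and $E$, and a bounded map $Y:M\to\mathbb R^q$, with $V(o)=0$ and $Y(o)=0$, such that:

- **(S1)** equations (5) hold on $M$, and $\gamma:=g+|dY|^2$ is positive definite;
- **(S2)** $E$ is strict at rest, and $d_E\ge0$;
- **(S3)** $W:=E-\frac12|Y|^2$ is proper, is positive on $M\setminus\{o\}$, and has Hessian $\gamma(o)$ at $o$, and $|dW|_\gamma$ is bounded;
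- **(S4)** $V>0$ on $Y^{-1}(0)\setminus\{o\}$, and $|Y|$ is bounded away from zero outside a compact set.

**Lemma 14.** *The system in Lemma 12 has an extension on $M=X\times(\mathbb R/2\pi\mathbb Z)$, with rest state $o=(0,0)$, that carries a structure of index $q=r+1$.*

**Proof.** We write $x$ for a point of $X$ and $\theta$ for the angle. The new data will be $\hat f,\hat g,\hat V,\hat E$ and $Y$.

**Step 1: the map $Y$.** Differentiating (5) gives $\mathrm{Hess}\,V(0)=-g(0)A$, where $A$ is now the Jacobian of $f$ at $0\in X$. For nonzero $x\in\ker Y_0$,
$$-x^Tg(0)Ax=-x^T(g(0)+2Y_0^TY_0)Ax>0$$
by strictness. We can therefore choose $\rho>0$ such that, on $|x|\le3\rho$:

- (5) holds, $g+Y_0^TY_0>0$, and the first entry of $Y_0b$ is positive;
- $E>\frac12|Y_0x|^2$ for $x\ne0$;
- $V>0$ on $\ker Y_0\setminus\{0\}$.

Let $\bar Y$ be $Y_0x$ multiplied by a cutoff that equals $1$ on $|x|\le2\rho$ and is supported in $|x|<3\rho$. Let $\mu$ be a constant $\mu_0>0$ multiplied by a cutoff that vanishes near $0$ and equals $1$ on $|x|\ge\rho$. We take $\mu_0$ so small that
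$$E-\tfrac12|\bar Y|^2>2\mu_0^2\quad\text{on }\operatorname{supp}\mu.\tag{6}$$
Let $\chi_\infty$ be a cutoff equal to $0$ on $|x|\le3\rho$ and to $1$ on $|x|\ge4\rho$.

Next, choose a function $\omega\ge0$ on $X$, vanishing on $|x|\le\rho$, such that
$$L_bh+|L_b\bar Y+\omega a e_1|^2-\chi_\infty(L_bE)^2>0\quad\text{for all }a\in[\mu_0/2,2\mu_0].\tag{7}$$
On $|x|\le2\rho$ this holds for any $\omega\ge0$, because $L_bh=g(b,b)$ and the first entry of $L_b\bar Y$ is positive. Elsewhere it holds once $\omega$ is large. By Lemma 12, there is a function $\psi$ that vanishes near $0$ and satisfies $L_b\psi=\omega$.

Let $J$ be the $q\times q$ matrix with $Je_q=e_1$, $Je_1=-e_q$ and $Je_k=0$ otherwise. For $0<\delta\le\mu_0/2$, put
$$Y(x,\theta):=e^{\psi(x)J}\begin{bmatrix}\bar Y(x)\\ \mu(x)+\delta\sin\theta\end{bmatrix}.$$

**Step 2: the oscillator.** Let $I$ be the arc $(-1,1)$. Choose three functions on the circle as follows.

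- $f_*$ equals $1$ outside a compact subset of $I$. Its only zeros are simple zeros at $0$ and $\frac12$, so it is negative between them.
- $V_*$ vanishes on $I$ and is non-negative on $[\pi,2\pi]$. Also $V_*(\pi)>0$, and $V_*'<0$ at $\pi/2$ and $3\pi/2$.
- $E_*$ equals $\theta^2$ near $0$, increases on $[0,\frac12]$ and decreases on $[\frac12,2\pi]$. Also $E_*>\frac12\sin^2\theta$ for $\theta\neq0$.

Let $U_0$ be an open ball about $0$ on which $\mu=\psi=0$. Let $\chi_0$ be a cutoff supported in $U_0$ and equal to $1$ near $0$. For a positive function $\Omega$ on $X$, add the equation
$$\dot\theta=\delta^{-1}\Omega(x)\big(1-\chi_0(x)+\chi_0(x)f_*(\theta)\big),$$
and let $\hat f$ be the resulting drift. Put
$$\hat V:=V+\delta V_*,\qquad \hat E:=E+\delta^2(1-\chi_\infty)E_*.$$
We will choose $\Omega$ independently of $\delta$, and then choose $\delta$.

**Step 3: the tensor $\hat g$.** We seek a solution of (5) for $\hat f$ and $\hat V$ such that
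$$\hat g+|dY|^2-\chi_\infty\big(dE^2+\tfrac12\delta^2\cos^2\theta\,d\theta^2\big)>0.\tag{8}$$
These conditions are pointwise and convex in $\hat g$. By a partition of unity, it suffices to satisfy them locally.

On $U_0\times I$ we use the pullback of $g$. There $\hat V=V$, and the tensor in (8) is $g+Y_0^TY_0+\delta^2\cos^2\theta\,d\theta^2$, which is positive definite.

The rest of $M$ lies in the complement of $\operatorname{supp}\chi_0\times\operatorname{supp}(1-f_*)$. On this open set $\dot\theta=\Omega/\delta$, so $b$ and $\hat f$ are independent. Equations (5) prescribe $\hat g(b,\cdot)$ and $\hat g(\hat f,\cdot)$. They are consistent with symmetry because $L_b\hat V=-L_fh$. On a complement to the plane spanned by $b$ and $\hat f$, we may make $\hat g$ as positive as we wish. It thus suffices to show that the $2\times2$ matrix $\Gamma$ of the tensor in (8) on this plane is positive definite.

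We have
$$e^{-\psi J}L_bY=\begin{bmatrix}L_b\bar Y+\omega(\mu+\delta\sin\theta)e_1\\ T\end{bmatrix},\qquad T:=L_b\mu-\omega\bar Y_1,$$
$$e^{-\psi J}L_{\hat f}Y=\Omega\cos\theta\,e_q+O(1).$$
Here and in the rest of this step, bounds are locally uniform in $x$ and uniform in $\theta$, $\delta$ and the value of $\Omega$. No derivative of $\Omega$ occurs. Where $\omega\neq0$, we have $\mu+\delta\sin\theta\in[\mu_0/2,2\mu_0]$. So, by (7),
$$\begin{aligned}\Gamma_{bb}&\ge c+T^2,\\ \Gamma_{bf}&=T\,\Omega\cos\theta+O(1),\\ \Gamma_{ff}&=(1-\tfrac12\chi_\infty)\Omega^2\cos^2\theta-\Omega V_*'(\theta)+O(1+\Omega|\cos\theta|).\end{aligned}$$
Since $T=0$ wherever $\chi_\infty\neq0$, it follows, with a new constant $c$, that
$$\Gamma_{ff}-\Gamma_{bf}^2/\Gamma_{bb}\ge c\,\Omega^2\cos^2\theta-\Omega V_*'(\theta)-c'.$$
As $V_*'<0$ at the zeros of $\cos\theta$, the right side tends to $+\infty$ with $\Omega$, uniformly in $\theta$. We can therefore fix a smooth $\Omega(x)$ for which $\Gamma>0$ for every $\delta\le\mu_0/2$. This proves (S1). Near $o$, the tensor $\hat g$ is the pullback of $g$.

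**Step 4: the remaining conditions.** On a ball about $0$ where $\chi_0=1$,
$$d_{\hat E}=d_E-\delta\,\Omega E_*'f_*.$$
The function $-E_*'f_*$ is non-negative and has a positive second derivative at $0$. So $d_{\hat E}\ge0$ there, and $\hat E$ is strict at rest. On the rest of $|x|\le4\rho$, we have $d_E\ge c(1+u^2)$ and $d_{\hat E}-d_E=O(\delta)(1+|u|)$. For $|x|\ge4\rho$, we have $d_{\hat E}=d_E$. Hence (S2) holds for small $\delta$, which we now fix.

Where $\mu=0$,
$$W=\big(E-\tfrac12|Y_0x|^2\big)+\delta^2\big(E_*-\tfrac12\sin^2\theta\big).$$
This is positive away from $o$. Its Hessian at $o$ is $\mathrm{diag}(g(0)+Y_0^TY_0,\delta^2)=\gamma(o)$. Where $\mu\ne0$, positivity follows from (6). For $|x|\ge4\rho$, we have $W=E-\frac12(\mu_0+\delta\sin\theta)^2$. Thus $W$ is proper, and $|dW|_\gamma$ is bounded by (8). This proves (S3).

Finally, $Y$ is bounded, and $|Y|\ge\mu_0/2$ for $|x|\ge\rho$. If $Y=0$, then $|x|<\rho$, $Y_0x=0$ and $\sin\theta\le0$, so $V(x)\ge0$ and $V_*(\theta)\ge0$. If $x\neq0$, the first inequality is strict. If $x=0$ and $\theta\ne0$, then $\theta=\pi$ and the second is strict. This proves (S4). ∎

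## 6. The capacitors and the resistive multi-port

Throughout this section, $M$ carries a structure of index $q$. We use Nash's theorem [13] in the following form: every Riemannian manifold has a smooth isometric embedding in an arbitrarily small ball of $\mathbb R^k$, where $k$ depends only on its dimension.

**Lemma 15.** *There are incremental capacitances $\mathsf C_1,\dots,\mathsf C_p$, all but one identically $1$, and a map $v:M\to\mathbb R^p$, with $p$ bounded in terms of $\dim M$, such that:*

1. *$v$ is a proper injective immersion, $v(o)=0$, and $\sum_k\mathsf C_k(v_k)\,dv_k^2=\gamma$;*
2. *$v=(v_a,v_b,v_c)$, where $v_b=|v_a|^2$ and $v_a$ vanishes only at $o$;*
3. *the function $E':=\frac12|Y|^2+\sum_k\int_0^{v_k}s\,\mathsf C_k(s)\,ds$ is strict at rest, and $d_{E'}\ge0$.*

**Proof.** Fix coordinates $x$ about $o$ with $\gamma(o)=I$, and let $\varepsilon>0$ be small. Choose $\rho$ with $8\rho^2\le\varepsilon$ such that, on $|x|\le\rho$,
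$$(1-\varepsilon)I\le\gamma\le(1+\varepsilon)I,\qquad|\nabla W-x|\le\varepsilon|x|.$$
Let $U$ be the ball $|x|\le\rho/3$. The constants in the $O(\cdot)$ terms below are independent of $\varepsilon$. We construct three groups of capacitors.

**First group.** Choose $\varrho$ with $\varrho(s)=s$ for $s\le\rho/3$, $\varrho=0$ near $\rho$, $0\le\varrho(s)\le s$ and $|\varrho'|\le1$. Let $\iota_1=(1-3\varepsilon)\varrho(|x|)x/|x|$, extended by zero. Then
$$|d\iota_1|^2\le(1-4\varepsilon)\gamma,\qquad\tfrac12|\iota_1|^2\le(1-4\varepsilon)W.$$

There is also an injective immersion $\iota_2$ with
$$\iota_2(o)=0,\qquad|\iota_2|\le\rho,\qquad|d\iota_2|^2\le\varepsilon\gamma,\qquad\tfrac12|\iota_2|^2\le\varepsilon W.$$
To see this, let $j$ embed $M$ in a Euclidean space. For any positive function $w$, the map $(wj,w)$ is an injective immersion. Take $w$ to be a combination of the members of a compactly supported partition of unity, with rapidly decreasing coefficients. Then this map and the $\gamma$-norm of its differential are bounded. Subtract its value at $o$ and multiply by a small constant.

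Let $v_a=(\iota_1,\iota_2)$ and $v_b=|v_a|^2$ be the voltages of unit capacitors. Since $4|v_a|^2\le\varepsilon$,
$$\gamma_1:=\gamma-|dv_a|^2-dv_b^2\ge2\varepsilon\gamma,\qquad W_1:=W-\tfrac12(|v_a|^2+v_b^2)\ge2\varepsilon W.$$
Moreover $|dW_1|_\gamma$ is bounded, and on $U$ we have $\gamma_1=O(\varepsilon)$ and $dW_1=O(\varepsilon|x|)$.

**The nonlinear capacitor.** Let $\chi$ be a cutoff that vanishes near $o$, equals $1$ outside $U$, and has $d\chi=O(1/\rho)$. The function $\lambda=\chi\sqrt{2W_1}$ is smooth, non-negative and proper. Its differential is bounded in the metric $\gamma_1$. The differential is also uniformly small where $\lambda$ is small, since $\lambda$ is proper and $d\lambda=0$ where $\lambda=0$. So there is a smooth $\sigma:[0,\infty)\to(0,1]$, equal to $1$ near $0$ and constant for large arguments, such that
$$\gamma_2:=\gamma_1-\sigma(\lambda)\,d\lambda^2>0.$$

Let $\phi$ solve $\phi'/\phi=\sigma(s)/s$, with $\phi(s)=s$ near $0$. It is a diffeomorphism of $[0,\infty)$. Define $\mathsf C(\phi(s))=s/(\phi(s)\phi'(s))$, and let $\mathsf C=1$ at non-positive voltages. At voltage $\phi(\lambda)$, this capacitor contributes $\sigma(\lambda)\,d\lambda^2$ to the metric and stores the energy $\frac12\lambda^2=\chi^2W_1$. This voltage is a proper function on $M$.

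**Third group.** Choose $a>0$ with $\gamma_2-a^2d\chi^2>0$. By Nash's theorem, this metric is induced by a map $\psi:M\to\mathbb R^k$ with $\psi(o)=0$ and $|\psi|\le a':=a/(2\sqrt{k+1})$. Apply to $(a\chi,\psi)$ an orthogonal transformation that takes the first basis vector to $(1,\dots,1)/\sqrt{k+1}$. The resulting map induces $\gamma_2$, and all its components are at least $a'$ outside $U$.

Compose each component with a unit-speed plane curve that is at the origin at time $0$ and runs along a circle centred at the origin from time $a'$ onwards. We obtain a map $v_N$ with $|dv_N|^2=\gamma_2$ and $v_N(o)=0$, for which $|v_N|$ is constant outside $U$. Its components are the voltages of further unit capacitors.

With $v_c=(\phi(\lambda),v_N)$, properties 1 and 2 hold. Also
$$E'-E=\tfrac12|v_N|^2-(1-\chi^2)W_1.$$
This is constant outside $U$. On $U$ we have $dv_N=O(\sqrt\varepsilon)$ and $v_N=O(\sqrt\varepsilon|x|)$, so $d(E'-E)=O(\varepsilon|x|)$. Hence $d_{E'}-d_E=O(\varepsilon)(|x|^2+u^2)$ on $U$. For small $\varepsilon$, property 3 follows from (S2) and note A3. ∎

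**Lemma 16.** *There is a passive reciprocal network, with the capacitors of Lemma 15 and $q$ unit inductors, such that the closed embedding $\varphi=(v,Y)$ takes each trajectory on $M$ to a trajectory of (3) with the same input and output.*

**Proof.** Let $N=\varphi(M)$. The pullback of $G$ is $\gamma-|dY|^2=g$. By (5), the covectors $-G\,d\varphi(f)$ and $G\,d\varphi(b)$ restrict on $N$ to $dV$ and $dh$. Using a tubular neighborhood, we can thus find functions $\mathcal V,\mathcal H$ on $\mathbb R^{p+q}$ such that, at points of $N$,
$$\mathcal V=V,\qquad\mathcal H=h,\qquad d\mathcal V=-G\,d\varphi(f),\qquad d\mathcal H=G\,d\varphi(b).$$
Call a pair *admissible* where it satisfies these conditions. For an admissible pair, the potential $\Psi=\mathcal V-u\mathcal H-\frac12Du^2$ gives the required trajectories and outputs. It remains to arrange (4).

Let $\Lambda=v^T\partial_v-i^T\partial_i$. The left side of (4) is $\Lambda\mathcal V-u(\Lambda\mathcal H-\mathcal H)+Du^2$, so (4) is equivalent to
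$$\mathcal D(\mathcal V,\mathcal H):=\Lambda\mathcal V-\frac{(\Lambda\mathcal H-\mathcal H)^2}{4D}\ge0.\tag{9}$$
Every admissible pair satisfies (9) on $N$, because the left side of (4) equals $d_{E'}$ there.

**Step 1: the origin.** Let $\Psi_2$ be the quadratic part of $\Psi$, and write $w=(i,u)$. For $(v,w)\in T_0N\times\mathbb R$, define the port currents and voltages
$$\mathbf i=(\partial_v\Psi_2,\,w),\qquad\mathbf v=(v,\,-\partial_w\Psi_2).$$
Since $E'$ is strict at rest, $\mathbf i^T\mathbf v>0$ unless $(v,w)=0$. Symmetry of the Hessian gives $\mathbf i^T\tilde{\mathbf v}=\tilde{\mathbf i}^T\mathbf v$ for any two such pairs. Hence $\mathbf i\mapsto\mathbf v$ is a well-defined linear map on a subspace. It extends to a symmetric matrix $R>0$, by taking the free diagonal block on the orthogonal complement to be large.

Partition $R$ compatibly with $(v,w)$. Solving $\mathbf v=R\mathbf i$ shows that, on $T_0N\times\mathbb R$, the gradient of $\Psi_2$ agrees with that of
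$$\hat\Psi_2=\tfrac12(v-R_{12}w)^TR_{11}^{-1}(v-R_{12}w)-\tfrac12w^TR_{22}w.$$
For $\hat\Psi_2$, the left side of (4) is $v^TR_{11}^{-1}v+w^T(R_{22}-R_{21}R_{11}^{-1}R_{12})w$, which is positive definite.

The difference $\hat\Psi_2-\Psi_2$ is a quadratic form on $\mathbb R^{p+q}/T_0N$. Add to $\mathcal V$ the corresponding quadratic form in local defining functions of $N$. The pair remains admissible near $0$, and $\mathcal D$ now has a positive definite quadratic part.

Keep the quadratic part of $\mathcal V$ and the linear part of $\mathcal H$, and multiply the two remainders by $\chi(z/\varepsilon)$, where $\chi$ is a compactly supported cutoff equal to $1$ near $0$. Then $\mathcal D$ differs from its quadratic part by $O(\varepsilon|z|^2)$. For small $\varepsilon$, we obtain a pair $(\mathcal V_0,\mathcal H_0)$ that satisfies (9) everywhere and is admissible on an open neighborhood $N_0$ of $0$ in $N$.

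**Step 2: the other points of $N$.** The flow of $\Lambda$ is $(v,i)\mapsto(e^tv,e^{-t}i)$. It identifies the open set $\{v_a\ne0,\ v_b>0\}$ with $T\times\mathbb R$, where
$$T=\{v_a\ne0,\ v_b=|v_a|^2\}.$$
In these coordinates $\Lambda=\partial_t$, and $N\setminus\{0\}\subset T$ by Lemma 15.

We claim that each $z_0\in N\setminus\{0\}$ has a relatively compact neighborhood $O$ in $T$ and an admissible pair $(\mathcal V_O,\mathcal H_O)$ on $O\times\mathbb R$ satisfying (9). We claim further that, if $i=0$ at $z_0$, this pair can be made equal to $(\mathcal V_0,\mathcal H_0)$ for $t\le-t_1$, for some $t_1$.

Let $(\mathcal V,\mathcal H)$ be any admissible pair. Choose $\mathcal H_O$ equal to $\mathcal H$ near $t=0$. Choose a function $\sigma\ge0$ on $O\times\mathbb R$ that equals $\mathcal D(\mathcal V,\mathcal H)$ on $N\cap O$. Define $\mathcal V_O$ by
$$\partial_t\mathcal V_O=\frac{(\partial_t\mathcal H_O-\mathcal H_O)^2}{4D}+\sigma,\qquad\mathcal V_O=\mathcal V\ \text{ at }t=0.\tag{10}$$
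Then $\mathcal V_O$ and $\mathcal V$ agree on $O$ and have the same $t$-derivative on $N\cap O$. This proves the first claim.

Now suppose that $i=0$ at $z_0$. Its orbit tends to $0$ as $t\to-\infty$, and $\mathcal V(z_0)>0$ by (S4). Take
$$\mathcal H_O=\chi_1\mathcal H+\chi_2\mathcal H_0+(1-\chi_1-\chi_2)\,e^t\,\mathcal H|_{t=0}.$$
Here $\chi_1(t)$ is a cutoff equal to $1$ near $0$, supported in $|t|\le\varepsilon$, with derivative $O(1/\varepsilon)$. The cutoff $\chi_2(t)$ is a translate of a fixed one, equal to $1$ for $t\le-t_1$ and to $0$ for $t\ge1-t_1$. Along the orbit of $z_0$,
$$\int_{-t_1}^0(\partial_t\mathcal H_O-\mathcal H_O)^2dt=O(\varepsilon+e^{-2t_1}),\qquad\mathcal V_0|_{t=-t_1}=O(e^{-2t_1}).$$
For small $\varepsilon$, large $t_1$ and then small $O$, the function
$$\mathcal V|_{t=0}-\mathcal V_0|_{t=-t_1}-\frac1{4D}\int_{-t_1}^0(\partial_t\mathcal H_O-\mathcal H_O)^2dt$$
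is therefore positive on $O$. We can then choose $\sigma$ so that $\int_{-t_1}^0\sigma\,dt$ equals this function and $\sigma=\mathcal D(\mathcal V_0,\mathcal H_0)$ for $t\le-t_1$. To do so, cut off the prescribed end values quickly and add a multiple of a bump function of $t$. By (10), $\mathcal V_O=\mathcal V_0$ for $t\le-t_1$, which proves the second claim.

**Step 3: gluing.** Cover the closed set $N\setminus N_0$ by neighborhoods $O_j$ of points $z_j$ as in Step 2, forming a locally finite family in $\mathbb R^{p+q}$. If $i\ne0$ at $z_j$, take $O_j$ so small that $|v||i|$ is at least half of its value at $z_j$ throughout $O_j$.

Choose cutoffs $\chi_j$ compactly supported in $O_j$, whose sum is at most $1$ on $T$ and equals $1$ near $N\setminus N_0$. Extend them to be independent of $t$, and put
$$(\mathcal V,\mathcal H):=(\mathcal V_0,\mathcal H_0)+\sum_j\chi_j\big((\mathcal V_{O_j},\mathcal H_{O_j})-(\mathcal V_0,\mathcal H_0)\big).$$

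The support of each summand is closed in $\mathbb R^{p+q}$. Indeed, if $i\neq0$ at $z_j$, the orbits leave every compact set as $t\to\pm\infty$. If $i=0$ at $z_j$, they do so as $t\to+\infty$, and the summand vanishes for large negative $t$. So each summand extends smoothly by zero.

By (S4), only finitely many $z_j$ have $i=0$. Since $Y$ is bounded, (S4) also shows that $|v||i|\to\infty$ along the remaining $z_j$. This product is invariant under the flow, so the sum is locally finite.

The resulting pair is admissible. It satisfies (9) because $\Lambda\chi_j=0$ and $\mathcal D$ is concave. ∎

## 7. Nonlinear reciprocity and minimality, proof of Theorems 5–7

**Proof of Theorem 5.** Lemmas 12 and 14 give an extension of (1) on a manifold $M$ of dimension at most $2n+2$, carrying a structure of index $r+1$. Since $\kappa\le n$, we have $r+1\le2n+1$. Lemmas 15 and 16 give a passive reciprocal network with $r+1$ unit inductors and with capacitors as stated. Take $N=\varphi(M)$, and let $\Pi$ be $\varphi^{-1}$ followed by the projection onto $\mathbb R^n$. Both conditions of Definition 3 hold because the system on $M$ is an extension of (1). ∎

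**Proof of Theorem 6.** If $(C,A)$ is observable, the network just constructed has $r+1=\max(\kappa+1,2)$ inductors.

For the lower bound, linearize any realization at $(z,u)=(0,0)$, and scale the states so that $G(0)$ becomes a signature matrix $\Sigma$. The linearization $(\hat A,\hat B,\hat C,\hat D)$ satisfies $\hat A\Sigma=\Sigma\hat A^T$ and $\hat B=\Sigma\hat C^T$, with $\nu(\Sigma)=q$. Let its external behavior be $\hat Q(\frac d{dt})y=\hat P(\frac d{dt})u$.

The subspace $T_0N$ is $\hat A$-invariant and contains $\hat B$. The surjection $d\Pi(0)$ takes the restricted system to $(A,B,C,D)$. So the two linear systems have the same transfer function, and the external behavior of the first contains that of the second. Hence $(\hat P,\hat Q)=F\cdot(P,Q)$ for some polynomial $F$, and $\zeta(\hat Q,\hat P)\ge\zeta(Q,P)$. Lemma 4 now gives $q\ge\kappa$. ∎

**Proof of Theorem 7.** We construct the second system in two cases. Write $F_u$ for the vector field of a network that realizes it, so that $G(F_u,\cdot)=-\partial_z\Psi$.

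**Case (a): $k\ge1$.** Let $n=k+1$ and $D>n$, and consider
$$\dot x_j=-jx_j+u\quad(j=1,\dots,n),\qquad y=Du-\sum_{j=1}^kx_j+\sin x_n.$$
Then $\frac12|x|^2$ is a strict storage function. For $u=t$, the equilibrium is $x_e(t)=(t/j)_j$, with an output that we denote by $y_e(t)$. The linearization there has transfer function
$$D-\sum_{j=1}^k\frac1{s+j}+\frac{\cos(t/n)}{s+n}.$$
At $t=0$ this linearization is minimal, and $\kappa=k$. Its Hankel matrix has at least $k$ negative eigenvalues for every $t$, and $k+1$ for $t=n\pi$.

Suppose that a realization has $q\le k$ inductors. The set $Z=\Pi^{-1}(x_e(\mathbb R))$ is a manifold, and $t$ defines a submersion $Z\to\mathbb R$. The field $F(z):=F_{t(z)}(z)$ is tangent to its fibers. Since $\partial_u\Psi(z,t(z))=-y_e(t(z))$, the function
$$\hat\Psi(z):=\Psi(z,t(z))+\int_0^{t(z)}y_e(s)\,ds$$
satisfies $d\hat\Psi=-G(F,\cdot)$ on $Z$.

Let $z_0$ be a zero of $F$, and let $(\hat A,\hat B,\hat C)$ be the linearization of the network there. The vectors $\hat A^j\hat B$ have the above Hankel matrix as their Gram matrix with respect to $G(z_0)$. So $t(z_0)\ne n\pi$, $q=k$, and these vectors span a space containing a maximal negative definite subspace.

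The tangent space to the fiber at $z_0$ is $\ker d\Pi$. It is $\hat A$-invariant and is annihilated by $\hat C$, so it is $G$-orthogonal to every $\hat A^j\hat B$. Hence $G$ is positive definite on it, and therefore on the fibers near $z_0$.

It follows that, near $z_0$, the zeros of $F$ are exactly the critical points of $\hat\Psi$ restricted to the fibers. It also follows that there is a vector field $\Xi$ on $Z$ near $z_0$ that is $G$-orthogonal to the fibers and has $dt(\Xi)=1$. As $L_\Xi\hat\Psi=-G(F,\Xi)=0$, the flow of $\Xi$ takes fibers to fibers and preserves $\hat\Psi$. It thus takes $z_0$ to a zero of $F$ in each nearby fiber.

The set of $t$ whose fiber contains a zero of $F$ is consequently open. It is closed by condition 2 of Definition 3, and it contains $0$. So it contains $n\pi$, which is a contradiction.

**Case (b): $k=0$.** Let $n=2$ and $f=(-x_1,-2x_2)$. Choose $b$ and $h$ with compact support such that

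- $b=(1,1)$ and $h=x_1+x_2$ near $0$;
- $b=(-x_2,x_1)-f$ and $h=1-|x|^2$ near the unit circle.

For large $D$, the function $\frac12|x|^2$ is a strict storage function. The linearization at rest is minimal and has positive residues, so $\kappa=0$. For $u=1$, the unit circle is a periodic orbit on which $h$ is constant and $L_bh=-2(x_1^2+2x_2^2)<0$.

Suppose that a realization has $q\le1$ inductors, and let $b_N=\partial_uF_u|_{u=1}$. This field is tangent to $N$ and projects to $b$. By (3), $G(b_N,\cdot)$ restricts to $d(h\circ\Pi)$ on $N$. Above the unit circle, we therefore have
$$G(b_N,b_N)<0,\qquad G(b_N,F_1)=0,\qquad F_1\ne0.$$
Since $G$ has at most one negative eigenvalue, $G(F_1,F_1)>0$ there. A trajectory above the periodic orbit eventually remains in a compact set, on which $\frac d{dt}\Psi(z,1)=-G(F_1,F_1)\le-c$. This is impossible, as $\Psi(\cdot,1)$ is bounded on that set.

In either case, we take the first system to be the linearization of the second at rest. It has diagonal $A$, $B=(1,\dots,1)^T$ and $C=B^T\Sigma$, where $\Sigma$ is a signature matrix with $\nu(\Sigma)=k$. After ordering the states, it is itself a network (3), with $G=\Sigma$ and
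$$\Psi=-\tfrac12x^T\Sigma Ax-uCx-\tfrac12Du^2.$$
This network is passive because its stored energy $\frac12|x|^2$ is a strict storage function. ∎

## Appendix A. Storage functions

This appendix collects the facts about strict matrices and storage functions used above.

**A1.** The strict matrices for $(A,B,C,D)$ form an open convex set. By the strict Kalman–Yakubovich–Popov lemma [14], this set is non-empty if and only if $A$ is Hurwitz and the transfer function has positive real part on the imaginary axis, including infinity. Neither controllability nor observability is required.

**A2.** Suppose that a strict matrix exists, and that a nonsingular symmetric $S$ satisfies $SA=A^TS$ and $SB=C^T$. Then there is a matrix $Y_0$ with $\nu(S)$ rows such that $S+Y_0^TY_0>0$ and $S+2Y_0^TY_0$ is strict.

To see this, let $K$ be strict, and choose $\varepsilon>0$ such that (2) remains non-negative with $(A+\varepsilon I,D-\varepsilon)$ in place of $(A,D)$. The substitution $Sx=-K\xi$ shows that $SK^{-1}S$ has the same property, and hence so does $\frac12(K+SK^{-1}S)$. In a basis that makes $K$ and $S$ diagonal, iteration of this map converges to the diagonal matrix $|S|$, which is therefore strict for $(A,B,C,D)$. After scaling, $S=\mathrm{diag}(I,-I)$ and the identity is strict. Take $Y_0=(1+\varepsilon')[0\ \ I]$ with $\varepsilon'>0$ small.

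**A3.** If $E$ is strict at rest, then $d_E\ge c(|x|^2+u^2)$ for all $u$ and all $x$ near the rest state. This holds because $d_E$ differs from (2) by $O(|x|^3+|u||x|^2)$. If $E$ is a strict storage function, such a bound holds for $x$ in any compact set, since $d_E$ is quadratic in $u$ with leading coefficient $D$.

**A4.** If $E$ is a strict storage function and $K$ is any strict matrix, then there is a strict storage function with Hessian $K$ at $0$.

To see this, let $\Delta(x)=\frac12x^T(K-\mathrm{Hess}\,E(0))x$. Fix a small ball on which $E+\Delta$ is positive away from $0$ and the bound in note A3 holds for both $E$ and $E+\Delta$. Take a cutoff $\chi$ supported in this ball, equal to $1$ near $0$, with $|x||d\chi|\le\varepsilon$. A slowly varying function of $\log|x|$ will do. On this ball,
$$d_{E+\chi\Delta}=(1-\chi)d_E+\chi\,d_{E+\Delta}-\Delta\,L_{f+bu}\chi\ge(c-c'\varepsilon)(|x|^2+u^2).$$
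For small $\varepsilon$, the function $E+\chi\Delta$ is as required.
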